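# Approximation thresholds for core–periphery kernel optimization in directed and weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tudisco and Higham define core scores by maximizing a sum of power means of exponent $\alpha$ on the unit sphere of the $p$-norm. They show that the global maximum can be computed when $p>\max\{1,\alpha\}$. We treat the range $1<p<\alpha\le\infty$, which includes the maximum kernel that motivates their model.

For fixed exponents, we give a randomized polynomial-time algorithm that attains any fraction of the optimum below a constant $\rho(\alpha,p)$, defined as a semidefinite integrality ratio. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no fraction above $\rho$ is attainable. Under the second assumption alone, we determine $\ln(1/\rho)$ up to an absolute constant factor, uniformly in both exponents, and we find the exact threshold for hypergraphs. We also show, unconditionally, that a pruned nonlinear spectral method attains more than $0.69$ of the optimum on every graph in nearly linear time.

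**Keywords:** Network, Core–periphery, Power method, Semidefinite relaxation, Hardness of approximation

## Introduction

A network has core–periphery structure when most of its edges touch a distinguished set of nodes, the core (Borgatti and Everett 2000). A common way to look for this structure is to give each node a score and to reward every edge that has a high score at one of its ends. The natural reward is the larger of the two scores (Rombach et al. 2017).

Tudisco and Higham (2019a) replace this maximum by a power mean of exponent $\alpha$ and normalize the scores in the $p$-norm. The main theorem of (Tudisco and Higham 2019b), our starting point, concerns directed, weighted and possibly disconnected graphs. For $p>\max\{1,\alpha\}$, it gives a unique maximizer, which is computed by an iteration called the Nonlinear Spectral Method (NSM). The method has since been extended to hypergraphs, again for $p>\alpha$ (Tudisco and Higham 2023), and to multiplex and multilayer networks (Bergermann et al. 2023; Bergermann and Tudisco 2024).

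The condition $p>\alpha$ forces a compromise. A large $\alpha$ is needed to imitate the maximum, while a large $p$ flattens the scores. For $p<\alpha$, the existing theory and a comparison of norms give the fraction $2^{1/\alpha-1/p}$ of the optimum, which can be close to $1/2$.

The case $\alpha=\infty$ has a combinatorial counterpart, namely orienting the edges so as to maximize the $q$-norm of the in-degrees, where $q=p/(p-1)$. Cardinal and Dumeunier (2008) showed that a greedy algorithm attains the fraction $q^{-1/q}$ for this problem, and that this fraction is optimal for hypergraphs. On graphs, Cardinal et al. (2008) proved the entropy version NP-hard, and Csáji and Csató (2026) study the complexity of the case $q=2$.

In this work we determine how much of the global optimality guarantee survives for $1<p<\alpha\le\infty$. Put $L=q(1-1/\alpha)$, which exceeds one exactly when $p<\alpha$. Our main results, Theorem 3 and Corollary 1, provide an algorithm whose guarantee approaches a constant $\rho$ with

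$$\max\{2^{1/\alpha-1/p},\,L^{-1/q}\}<\rho\le L^{-c/q},$$

where $c>0$ is an absolute constant. The lower bound is unconditional, so the algorithm strictly improves both earlier guarantees on graphs. The upper bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the Unique Games Conjecture (UGC) of Khot (2002) also holds, then no efficient algorithm does better than $\rho$. A proof of the UGC has been announced in a preprint (OpenAI 2026), but we keep it as an explicit hypothesis.

The optimal algorithm relies on the theory of constraint satisfaction developed by Raghavendra (2008) and Raghavendra and Steurer (2009). That theory concerns finite domains and additive errors. Our part is to reduce between that setting and ours, in both directions, and to estimate the resulting constant.

The "Notation" and "Kernel optimization for general exponents" sections set up the problem. The "Pruned nonlinear spectral method" section gives the fast algorithm, and the "Connection with independent sets and cuts" section gives explicit hardness bounds. The main theorem is in the "Core–periphery approximation threshold" section. The "Hypergraphs" section finds the exact threshold for edges of arbitrary size. Proofs are collected in the Appendix.

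## Notation

Let $A\ge0$ be the adjacency matrix of a directed, weighted graph on $n$ nodes, with self-loops allowed. We discard isolated nodes, which receive score zero. Vector powers, products and inequalities are entrywise. Throughout, $1<\alpha\le\infty$ and $1<p<\infty$, and

$$q=\frac p{p-1},\qquad \beta=\frac\alpha{\alpha-1},\qquad L=\frac q\beta,\qquad \tau=\frac1p-\frac1\alpha=\frac{L-1}q,$$

with $\beta=1$ when $\alpha=\infty$.

We regard an edge as a set of one or two nodes, with weights $w_{\{i,j\}}=A_{ij}+A_{ji}$ and $w_{\{i\}}=2^{1/\alpha}A_{ii}$. The set of edges of positive weight is $E$, the degrees are $d_i=\sum_{e\ni i}w_e$, and $x_e$ is the restriction of a vector $x$ to $e$.

In complexity statements the exponents are fixed, and are rational or $\alpha=\infty$. Operation counts treat a real power as one operation. We call a task *hard* if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

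## Kernel optimization for general exponents

The quality function of Tudisco and Higham is $f_\alpha(x)=\sum_{i,j}A_{ij}\big((x_i^\alpha+x_j^\alpha)/2\big)^{1/\alpha}$. Define

$$F_s(x)=\sum_{e\in E}w_e\|x_e\|_s,\qquad F=F_\alpha=2^{1/\alpha}f_\alpha .$$

The core–periphery problem is then

$$\mathrm{OPT}=\max\{F(x):x\ge0,\ \|x\|_p=1\}.\tag{1}$$

A feasible $x$ *attains the fraction* $\theta$ if $F(x)\ge\theta\,\mathrm{OPT}$. An algorithm attains $\theta$ if it returns such a vector on every input, with probability at least $2/3$.

For $p<\alpha$ uniqueness fails even on a single edge, where both $(1,0)$ and $(0,1)$ are maximizers. The guarantee that we can hope to extend is therefore the one on the objective value. The baseline $2^{-\tau}$ from the Introduction comes from the inequalities $2^{-\tau}F_p\le F\le F_p$.

We will also use a penalized form of (1), with node masses $m_i>0$. Let

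$$\|x\|_m^p=\sum_im_ix_i^p,\qquad J(x)=F(x)-\tfrac1p\|x\|_m^p,\qquad \mathrm{val}=\max_{x\ge0}J(x).$$

Maximizing along a ray gives

$$\max_{t\ge0}J(tx)=\frac1q\left(\frac{F(x)}{\|x\|_m}\right)^q.\tag{2}$$

Masses equal one unless stated otherwise, in which case $\mathrm{val}=\mathrm{OPT}^q/q$.

## Pruned nonlinear spectral method

Let $s=\min\{\alpha,p\}$ and run the NSM for $F_s$ from the uniform vector:

$$x^{(0)}=n^{-1/p}\mathbb 1,\qquad x^{(k+1)}=\left(\frac{\nabla F_s(x^{(k)})}{\|\nabla F_s(x^{(k)})\|_q}\right)^{q-1}.\tag{3}$$

Each step costs $O(|E|)$ operations. When $p<\alpha$, the function $F_p$ overvalues edges with two high-scoring ends. We correct for this by deleting some of the scores.

**Theorem 1** *Let $k\ge1$.*

*(a) If $p\ge\alpha$, then $x^{(k)}$ attains the fraction $n^{-1/(qk)}$.*

*(b) If $p<\alpha$, let $\delta=\min\{1,1/(L\ln2)\}$ and $\rho_0=(\delta\,2^{1-\delta L})^{1/q}$. With $O(|E|)$ further deterministic operations, one can set some entries of $x^{(k)}$ to zero so that, after normalization, the vector attains the fraction $n^{-1/(qk)}\rho_0$. Moreover,*

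$$\rho_0\ge2^{-\tau},\qquad \rho_0>L^{-1/q}\ge e^{-1/e}>0.69 .$$

Thus $O(\varepsilon^{-1}\ln n)$ steps give the fraction $(1-\varepsilon)\rho_0$. For $\alpha=10$ and $p=1.1$, pruning raises the guarantee from about $0.57$ to more than $0.81$. As $p\to1$ we have $\rho_0\to1$, whereas the baseline tends to $2^{-1/\beta}$.

## Connection with independent sets and cuts

For $p<\alpha$, problem (1) favors high scores on nonadjacent nodes. When $L$ is large, it encodes the independent set problem on graphs of degree about $L$. When $L$ is bounded, it encodes maximum cut. Together, these reductions show that the loss in Theorem 1 has the right order for all exponents.

**Theorem 2** *There are absolute constants $c,C,K>0$ with the following property. For every $1<p<\alpha\le\infty$, attaining the fraction $L^{-c/q}$ in (1) is hard. If $L\ge K$, attaining the fraction $(C\ln^2L/L)^{1/q}$ is hard.*

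Hence, for $\alpha,p>1$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every fraction below one is efficiently attainable if and only if $p\ge\alpha$.

## Core–periphery approximation threshold

Consider a graph $I$ with node masses and a finite set $D\subset[0,\infty)$ of possible scores. A *relaxed solution* consists of a unit vector $b_0$, vectors $b_{i,a}$ for nodes $i$ and scores $a\in D$, and a probability distribution $\mu_e$ on $D^e$ for every edge and every single node $e$. For $i,j\in e$, including $i=j$, we require

$$\langle b_{i,a},b_{j,a'}\rangle=\mu_e(x_i=a,\ x_j=a'),\qquad \langle b_{i,a},b_0\rangle=\mu_e(x_i=a).$$

The value of this solution is

$$\sum_ew_e\,\mathbb E_{\mu_e}\|x_e\|_\alpha-\frac1p\sum_im_i\,\mathbb E_{\mu_{\{i\}}}x_i^p .$$

This is the basic semidefinite relaxation of $J$. Write $\mathrm{sdp}_D(I)$ for its maximum and $\mathrm{sdp}(I)=\sup_D\mathrm{sdp}_D(I)$, so that $\mathrm{sdp}(I)\ge\mathrm{val}(I)$. Define

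$$\rho=\rho(\alpha,p)=\inf_I\left(\frac{\mathrm{val}(I)}{\mathrm{sdp}(I)}\right)^{1/q},\tag{4}$$

where $I$ ranges over graphs with node masses and at least one edge.

**Theorem 3** *Fix $1<p<\alpha\le\infty$ and $\varepsilon>0$.*

*(a) A randomized polynomial-time algorithm attains the fraction $\rho-\varepsilon$ in (1) on all directed, weighted graphs.*

*(b) Assuming the UGC, attaining the fraction $\rho+\varepsilon$ is hard.*

*(c) We have $\rho\ge\rho_0$ and $\rho>2^{-\tau}$. For the maximum kernel,*

$$\rho(\infty,p)\ge\Big(\frac2{q+1}\Big)^{1/q},\qquad \rho(\infty,2)\ge\frac{1+\sqrt{2/\pi}}2>0.898 .$$

At $(\alpha,p)=(\infty,2)$, the baseline and the greedy guarantee both equal $2^{-1/2}\approx0.707$. Combining Theorems 1–3 gives the following corollary.

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $1<p<\alpha\le\infty$,*

$$c\,\frac{\ln L}q\le\ln\frac1\rho<\frac{\ln L}q,$$

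*and $q\ln(1/\rho)=\ln L-O(\ln\ln L)$ as $L\to\infty$. If the UGC also holds, then $\rho$ is the supremum of the fractions attainable in randomized polynomial time.*

## Hypergraphs

Allowing edges of any size in (1) gives the model of Tudisco and Higham (2023). In that setting the threshold has a variational formula, and the UGC is not needed.

Given a finite list of pairs $(t_k,\lambda_k)$ of positive numbers, take independent Poisson variables $N_k$ with means $\lambda_k$. Let $Z$ be the $\alpha$-norm of the vector containing $N_k$ copies of $t_k$ for each $k$. Define

$$\Gamma=\Gamma(\alpha,p)=\sup\frac{\mathbb EZ}{\big(\sum_k\lambda_kt_k^p\big)^{1/p}},\tag{5}$$

with the supremum over all lists. For $p<\alpha$ we have $Z^p\le\sum_kN_kt_k^p$, so $0<\Gamma\le1$.

**Theorem 4** *Fix $1<p<\alpha\le\infty$ and $\varepsilon>0$. On weighted hypergraphs with edges of unrestricted size, a randomized polynomial-time algorithm attains the fraction $\Gamma-\varepsilon$, and attaining $\Gamma+\varepsilon$ is NP-hard. Moreover, $\Gamma(\infty,p)=q^{-1/q}$.*

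The case $\alpha=\infty$ recovers the threshold of Cardinal and Dumeunier (2008). Formula (5) is an analogue, for real-valued scores, of the Poisson concavity ratio of Barman et al. (2021).

## Conclusion

Under standard complexity assumptions, the line $p=\alpha$ is the boundary of global solvability for core–periphery kernel optimization with $\alpha,p>1$. Beyond that line the unavoidable loss has order $q^{-1}\ln L$, and one pruning pass after the NSM achieves this order. A semidefinite method is optimal under the UGC.

Our guarantees concern the objective value and not the induced ranking. The algorithm of Theorem 3 is of theoretical interest, since its constants grow rapidly as $\varepsilon\to0$. Finding a closed form for $\rho$, or a practical method that approaches it, remains open.

## Appendix: Theorem proofs

### Proof of Theorem 1

*The iteration.* We use a relative entropy argument of the kind used by Arimoto (1976). Let $u\ge0$ maximize $F_s$ on the unit $p$-sphere, and put $\Lambda=F_s(u)\ge\mathrm{OPT}$. For a positive unit vector $x$, let

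$$\mathcal K(x)=\sum_iu_i^p\ln(u_i/x_i)\ge0,$$

where sums over $i$ are restricted to the support of $u$. Let $g=\nabla F_s(x)$, so that $g_i=\sum_{e\ni i}w_e(x_i/\|x_e\|_s)^{s-1}>0$, and let $x^+$ be the next iterate. Homogeneity, Hölder's inequality and convexity give

$$F_s(x)=g^Tx\le\|g\|_q=g^Tx^+\le F_s(x^+).\tag{6}$$

On the support of $u$, the Lagrange condition is $\partial_iF_s(u)=\Lambda u_i^{p-1}$. Hence $\pi(i,e)=w_eu_i^s\|u_e\|_s^{1-s}/\Lambda$, for $i\in e$ with $u_i>0$, is a probability distribution. Its marginals are $\pi(i)=u_i^p$ and $\pi(e)=w_e\|u_e\|_s/\Lambda$, and

$$\frac{g_i}{\Lambda u_i^{p-1}}=\sum_{e\ni i}\pi(e\mid i)\left(\frac{x_i\|u_e\|_s}{u_i\|x_e\|_s}\right)^{s-1}.$$

Two applications of Jensen's inequality yield

$$\sum_iu_i^p\ln\frac{g_i}{\Lambda u_i^{p-1}}\ge-(s-1)\Big(\mathcal K(x)+\ln\frac{F_s(x)}\Lambda\Big)\ge-(s-1)\mathcal K(x).$$

The left side equals $\ln(\|g\|_q/\Lambda)-(p-1)\mathcal K(x^+)$. By (6) and $s\le p$,

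$$\ln\frac\Lambda{F_s(x^+)}\le(p-1)\big(\mathcal K(x)-\mathcal K(x^+)\big).$$

Sum over $k$ steps, using the monotonicity in (6) and $\mathcal K(x^{(0)})\le(\ln n)/p$. This gives $F_s(x^{(k)})\ge n^{-1/(qk)}\Lambda$, which proves (a).

*Pruning.* Let $p<\alpha$. Since $1/L<\delta\le1$, the exponent $r$ defined by $1/r=1-\delta+\delta/\alpha$ satisfies $r>p$. Put $\lambda=2^{1/r-1/p}=2^{(1-\delta L)/q}$.

Let $\xi_i$ be independent Bernoulli variables of mean $\delta$, and let $v\ge0$. On an edge with two nodes, the arithmetic–geometric mean inequality and interpolation of norms give

$$\mathbb E\|(\xi v)_e\|_\alpha=\delta\big((1-\delta)\|v_e\|_1+\delta\|v_e\|_\alpha\big)\ge\delta\|v_e\|_1^{1-\delta}\|v_e\|_\alpha^\delta\ge\delta\|v_e\|_r\ge\delta\lambda\|v_e\|_p .$$

The final bound also holds on loops. Thus

$$\mathbb EF(\xi v)\ge\delta\lambda F_p(v).\tag{7}$$

For $v=(\lambda F_p(x^{(k)}))^{q-1}x^{(k)}$, this gives $\mathbb EJ(\xi v)\ge\rho_0^qF_p(x^{(k)})^q/q$. Now fix the $\xi_i$ one at a time, never decreasing the conditional expectation of $J$. Each choice involves only the edges at one node, so the total cost is $O(|E|)$. By (2), the resulting vector has the required quality.

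Finally, $\delta$ is the unique maximizer of $t\,2^{1-tL}$ on $[1/L,1]$. The values at the endpoints are $1/L$ and $2^{-q\tau}$. Also $q^{-1}\ln L\le L^{-1}\ln L\le1/e$. These facts give the stated bounds on $\rho_0$. ∎

### Proof of Theorem 2

We use two published results.

* For all large fixed $d$, approximating the independence number of graphs of maximum degree $d$ within a factor $c_1d/\ln^2d$ is hard, where $c_1>0$ is absolute (Bhangale and Khot 2022).
* There are constants $0<a_0<a_1$ for which the following is NP-hard on cubic graphs with $N$ vertices: distinguish whether some bipartition leaves at most $a_0N$ edges uncut, or every bipartition leaves at least $a_1N$ (Berman and Karpinski 1999).

Put $\sigma=2-2^{1/\alpha}$, so that $1/\beta\le\sigma\le2/\beta$. The triangle inequality gives

$$\|(a,b)\|_\alpha\le a+b-\sigma\min\{a,b\}\qquad(a,b\ge0).\tag{8}$$

**Large $L$.** Take a graph of maximum degree $d=\lfloor L\rfloor$ and independence number $\iota$. Give its edges weight $1/d$, and add loops so that every $d_i=1$. The indicator of a maximum independent set shows that $\mathrm{OPT}^q\ge\iota$.

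For the converse, let $e(S)$ count the original edges inside a set $S$. Keep each node of $S$ with probability $\theta$, and delete one end of each surviving edge. This shows that $\iota\ge\theta|S|-\theta^2e(S)$. Choosing $\theta=\min\{1,b/a\}$, we obtain

$$a|S|-b\,e(S)\le(a+a^2/b)\,\iota\qquad(a,b>0).$$

Apply this to the level sets $S_t=\{i:x_i>t\}$. Using (8), $\int_0^1(1-t^{p-1})^2dt\le2/q^2$ and $d/\sigma\le q$, we find

$$J(x)\le\int_0^1\Big((1-t^{p-1})|S_t|-\frac\sigma d\,e(S_t)\Big)dt\le\iota\Big(\frac1q+\frac{2d}{\sigma q^2}\Big)\le\frac{3\iota}q .$$

Hence $\iota\le\mathrm{OPT}^q\le3\iota$, which proves the second assertion of the theorem. Enlarge $K$ so that $C\ln^2L/L\le L^{-1/2}$ for $L\ge K$. The first assertion then follows in this range too.

**Bounded $L$.** Now let $1<L\le K$. We combine a heavy gadget with a light copy of a cut instance, a device used for matrix norms by Hendrickx and Olshevsky (2010) and Bhaskara and Vijayaraghavan (2011). The main task is to keep the estimates uniform in $\alpha$ and $p$.

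*Estimates for one edge.* Put $\omega=pq\tau=p(L-1)=q(1-p/\alpha)$. Since $\min\{p,q\}\le2$, we have $\omega\le2K$. For $a,b\ge0$, write $S=a^p+b^p$ and $\theta=\min\{a,b\}^p/S$, with $\theta=0$ if $S=0$. Define

$$\ell(a,b)=pq\Big(\frac1q+\frac Sp-\|(a,b)\|_\alpha\Big),\qquad \varphi(S)=pq\Big(\frac1q+\frac Sp-S^{1/p}\Big).$$

We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(S)=S^{-1-1/q}$. Therefore $\varphi(S)\ge\min\{(S-1)^2,1\}/8$ and $\varphi(2)\le1/2$.

Let $H$ be the binary entropy in natural units, and let $r=\alpha/p$. Then

$$e^{-(r-1)H(\theta)}\le\theta^r+(1-\theta)^r\le(1-\theta)^{r-1}.$$

Raise this to the power $1/\alpha$, passing to the limit if $\alpha=\infty$. Since $e^{-\tau H}\ge1-\tau H$ and $(1-\theta)^\tau\le1-\tau\theta$, we get

$$\varphi(S)+\omega S^{1/p}\theta\le\ell(a,b)\le\varphi(S)+\omega S^{1/p}H(\theta).\tag{9}$$

For edges with two low scores, take $T\ge1$ and put $P=\varphi(e^{-T})$. Then $P=\int_0^Tg(t)\,dt$, where $g(t)=qe^{-t/p}(1-e^{-t/q})$. The function $g(t)/t$ is decreasing and at most one, and $g(T)\ge e^{-T/p}/2$. Consequently,

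$$P\le T^2/2,\qquad e^{-T/p}\le4P/T,\qquad \varphi(e^{-\kappa T})\le\kappa^2P\quad(\kappa\ge1).\tag{10}$$

For edges with two high scores, put $B=\ell(1,1)=pq(\sigma-1/q)$. By (9), $1/8\le B\le1+4K$. Inequality (8) and Young's inequality give $\ell(a,b)\ge pq(\sigma\min\{a,b\}-1/q)$. Since $q\sigma\le2K$,

$$\ell(a,b)\ge B-4Kz\qquad\text{if }a^p,b^p\ge1-z,\quad 0\le z\le\tfrac12.\tag{11}$$

Also, $\ell(a,a)=\varphi(2a^p)+pq(2^{1/p}-2^{1/\alpha})a$ is increasing for $a^p\ge1/2$.

*The network.* Fix $\zeta>0$ with $a_0(1+2\zeta)^2<a_1$, and set

$$\eta=\omega e^{-(1+\zeta)T},\qquad U=P+B.$$

Asymptotic notation below refers to $T\to\infty$ and is uniform over $1<L\le K$. In particular, $1/8\le U=O(T^2)$.

Given a cubic graph, replace each vertex $v$ by two nodes $v^+,v^-$ joined by an edge of weight one. Replace each edge $uv$ by the edges $\{u^+,v^+\}$ and $\{u^-,v^-\}$, each of weight $\eta$. All degrees equal $1+3\eta$. Thus, with the normalization $\|x\|_p^p=N$,

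$$F(x)=(1+3\eta)N-\frac{\mathcal L(x)}{pq},\qquad\text{where }\ \mathcal L(x)=\sum_ew_e\ell(x_e).\tag{12}$$

*Graphs with a good cut.* Let $\theta_0=e^{-(1+2\zeta)T}/2$. Give $(x_{v^+}^p,x_{v^-}^p)$ the value $(1-\theta_0,\theta_0)$ on one side of the cut and $(\theta_0,1-\theta_0)$ on the other.

By (9), the heavy edges and the copies of cut edges have $\ell\le\omega H(\theta_0)=o(\eta)$. Of the two copies of an uncut edge, the high one has $\ell\le B$. By (9) and (10), the low one has $\ell\le(1+2\zeta)^2P+8KP/T$. Hence

$$\mathcal L(x)\le\eta NU\big(a_0(1+2\zeta)^2+o(1)\big).$$

*Graphs with no good cut.* Take any $x\ge0$, and let $\gamma=e^{-T}/2$. Call $v$ *settled* if its heavy edge has $S\ge1-\sqrt\gamma$ and $\min\{x_{v^+}^p,x_{v^-}^p\}\le\gamma$.

Consider the heavy edge of an unsettled vertex. If $S<1-\sqrt\gamma$ or $S>2$, then $\ell\ge\gamma/8$. Otherwise (9) gives $\ell\ge\omega\gamma/2$. In both cases, for large $T$,

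$$\ell\ge\frac{\omega\gamma}{16K}\ge3\eta U .$$

Partition the vertices according to which of $x_{v^+},x_{v^-}$ is larger, breaking ties arbitrarily. At least $a_1N$ edges are uncut. If such an edge has two settled ends, its low copy has $\ell\ge P$, and its high copy has $\ell\ge B-8K\sqrt\gamma$ by (11). Charge every other uncut edge to an unsettled end, which receives at most three charges. Since $\ell\ge0$ everywhere,

$$\mathcal L(x)\ge\eta NU\big(a_1-o(1)\big).$$

Now fix $T$ to be a large absolute constant. We have $\eta/(pq)=\tau e^{-(1+\zeta)T}$. By (12), the bounds on the optimum in the two cases differ by at least $2c\tau N$ for an absolute $c>0$, and both lie in $(0,2N]$. Any fraction above $1-c\tau$ therefore distinguishes the cases. Since $L^{-c/q}\ge e^{-c\tau}>1-c\tau$, the proof is complete. ∎

### Proof of Theorem 3

Let $\mathcal P$ be a fixed finite family of real payoff functions of one or two variables on a finite domain $D$. A *$\mathcal P$-instance* is a convex combination of these payoffs applied to variables. Write $\mathrm{val}_D$ for its maximum and $\mathrm{sdp}_D$ for the value of its basic semidefinite relaxation. The following hold for every fixed $\eta>0$.

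* **(R1)** (Raghavendra and Steurer 2009.) Given a $\mathcal P$-instance $I$, a randomized polynomial-time algorithm finds, with high probability, an assignment of value at least
$$\inf\{\mathrm{val}_D(I'):\mathrm{sdp}_D(I')\ge\mathrm{sdp}_D(I)-\eta\}-\eta,$$
where $I'$ ranges over $\mathcal P$-instances.
* **(R2)** (Raghavendra 2008.) Assume the UGC and fix a $\mathcal P$-instance $I_0$. It is NP-hard to distinguish $\mathcal P$-instances with $\mathrm{val}_D\ge\mathrm{sdp}_D(I_0)-\eta$ from those with $\mathrm{val}_D\le\mathrm{val}_D(I_0)+\eta$.

We use finite families of payoffs of the forms

$$\|(a,b)\|_\alpha-\frac{\kappa a^p+\kappa'b^p}p,\qquad a-\frac{\kappa a^p}p,\qquad-\frac{\kappa a^p}p\qquad(\kappa,\kappa'>0).\tag{13}$$

Every instance of such a family is the function $J$ of a graph with masses. A binary payoff applied to a repeated variable gives a loop.

Let $\kappa_0$ be the smallest coefficient in the family, and put $M_0=\kappa_0^{1-q}$. Each payoff is nonincreasing in each variable beyond $M_0$, and is Lipschitz when its variables lie in $[0,M_0]$. So if $D$ contains a sufficiently fine grid of this interval,

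$$\mathrm{val}-\eta\le\mathrm{val}_D\le\mathrm{val}\qquad\text{for all }\mathcal P\text{-instances}.\tag{14}$$

By (4) and (14), the algorithm in (R1) then returns a value of at least $\rho^q\mathrm{val}(I)-4\eta$.

**(a)** The input may have degrees of widely different sizes, so we first separate scales by a shifting argument in the style of Baker (1994). Put $r_i=d_i^{q-1}$ and $W=\sum_id_i^q$. The function $J$ is nonincreasing in $x_i$ beyond $r_i$, so it has a maximizer $x^*\le r$. Also $F(x)\ge\frac12\sum_id_ix_i$, which gives

$$\mathrm{val}\ge2^{-q}W/q.\tag{15}$$

Fix an integer $M\ge2$ and give node $i$ the level $\lfloor\log_Mr_i\rfloor$. Group the levels into blocks of $M$ consecutive integers, using one of the $M$ possible offsets. Call an edge *split* if its ends lie in different blocks.

An edge whose levels differ by one is split for exactly one offset. If the levels differ by more, then $\min\{r_i,r_j\}\le\max\{r_i,r_j\}/M$. We can therefore choose an offset with

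$$\sum_{\{i,j\}\text{ split}}w_{\{i,j\}}\min\{r_i,r_j\}\le W/M .$$

On each split edge, replace $\|x_e\|_\alpha$ by the score of the end with the larger degree. The resulting function $J'$ is a sum of separate functions, one for each block. It satisfies $J'\le J$ and $J'(x^*)\ge\mathrm{val}-W/M$.

Consider a block $V'$ with largest degree $\Delta$, and substitute $x_i=\Delta^{q-1}z_i$. Since

$$x_i^p=\Delta^{q-1}\sum_{e\ni i}w_e\frac\Delta{d_i}z_i^p,$$

the function of this block is $\Delta^{q-1}\sum_{e\cap V'\ne\emptyset}w_eP_e(z)$. Here each $P_e$ has one of the forms (13), with coefficients $\Delta/d_i\in[1,R]$ and $R=M^{M(p-1)}$.

The payoffs are affine in their coefficients. Hence each $P_e$ is a convex combination of payoffs with coefficients in $\{1,R\}$, and these form a finite family $\mathcal P$ independent of the input. The block function is thus a $\mathcal P$-instance multiplied by a factor of at most $M^M\sum_{i\in V'}d_i^q$.

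Applying (R1) to every block gives a vector $x$ with

$$J(x)\ge\rho^q\,\mathrm{val}-W/M-4\eta M^MW .$$

Choose $M$ large and then $\eta$ small. The claim follows from (15) and (2).

**(b)** Choose a graph with masses $I_0$, without isolated nodes, and a set $D_0$ such that

$$\mathrm{val}(I_0)<(\rho+\varepsilon)^q\,\mathrm{sdp}_{D_0}(I_0).$$

Scale the weights and masses together so that $\sum_ew_e=1$. Then

$$J(x)=\sum_ew_e\Big(\|x_e\|_\alpha-\frac1p\sum_{i\in e}\frac{m_i}{d_i}x_i^p\Big)$$

is an instance of a finite family of the form (13). Choose $D\supseteq D_0$ satisfying (14). By (R2), it is NP-hard to distinguish instances with $\mathrm{val}\ge\mathrm{sdp}_{D_0}(I_0)-\eta$ from instances with $\mathrm{val}\le\mathrm{val}(I_0)+2\eta$.

It remains to remove the masses. For an instance with $n$ nodes, let $N=\lceil nM_0^p/\eta\rceil$ and $n_i=\lceil Nm_i\rceil$. Raising the masses to $n_i/N$ lowers $\mathrm{val}$ by at most $\eta$.

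Replace node $i$ by $n_i$ copies of unit mass. Replace each edge $e$ by all choices of one copy of each of its nodes, with weight $Nw_e/\prod_{i\in e}n_i$ for each choice. The total mass of the instance was bounded, so the new graph has $O(n)$ nodes.

The new function $J$ is $N$ times the expectation of the previous one when each node independently takes the score of a uniformly random copy. Its maximum is therefore exactly $N$ times the previous maximum. For small $\eta$, (2) shows that an algorithm attaining $\rho+\varepsilon$ distinguishes the two cases.

**(c)** Take a relaxed solution of positive value, and put

$$u_i=(\mathbb E_{\mu_{\{i\}}}x_i^p)^{1/p},\qquad Q=\sum_ew_e\mathbb E_{\mu_e}\|x_e\|_\alpha,\qquad \Lambda=\|u\|_m\max_{x\ge0,\,x\ne0}\frac{F(x)}{\|x\|_m}.$$

Jensen's inequality gives $Q\le F_p(u)$. By Young's inequality, the relaxed value is at most $(Q/\|u\|_m)^q/q$. So by (2), $\rho$ is at least the infimum of $\Lambda/Q$ over all graphs and relaxed solutions. Moreover, for any random vector $X\ge0$,

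$$\mathbb EX_i^p=t\,u_i^p\ \text{ for all }i\quad\Longrightarrow\quad\Lambda\ge t^{-1/p}\,\mathbb EF(X).\tag{16}$$

Taking $X=\xi u$ and using (7) proves $\rho\ge\rho_0$.

*Strict improvement on the baseline.* We have

$$\Lambda\ge F(u)\ge2^{-\tau}F_p(u)\ge2^{-\tau}Q.$$

Suppose that $\Lambda/Q\to2^{-\tau}$ along a sequence of graphs and relaxed solutions. Then $F(u)/F_p(u)\to2^{-\tau}$ and $Q/F_p(u)\to1$.

Draw an edge $e$ with probability proportional to $w_e\|u_e\|_p$, and then draw $x_e$ from $\mu_e$. By the first limit, with probability tending to one $e$ has two nodes $i,j$, and $u_e/\|u_e\|_p$ tends in probability to $2^{-1/p}(1,1)$. Padding loops with a zero entry, the second limit gives

$$\mathbb E\,\ell(x_e/\|u_e\|_p)=pq\,(1-Q/F_p(u))\to0 .$$

Inequality (9) holds for all $p<\alpha$. It shows that $x_e/\|u_e\|_p$ approaches $\{(1,0),(0,1)\}$ in probability. Thus, with probability tending to one, exactly one of $x_i>u_i$ and $x_j>u_j$ holds.

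It follows that the unit vectors $v_i=\sum_{a>u_i}b_{i,a}-\sum_{a\le u_i}b_{i,a}$ satisfy $\langle v_i,v_j\rangle\to-1$ in probability. Following Goemans and Williamson (1995), take a standard Gaussian vector $g$. Set $X_i=u_i$ if $\langle v_i,g\rangle>0$, and $X_i=0$ otherwise. Exactly one end of $e$ survives with probability tending to one, so

$$\mathbb EF(X)\ge(2^{-1/p}-o(1))F_p(u).$$

Now (16) with $t=1/2$ gives $\Lambda/Q\ge1-o(1)$, a contradiction. Hence $\rho>2^{-\tau}$.

*The maximum kernel.* Let $\alpha=\infty$ and $X_i=u_iU_i^{q-1}$, where the $U_i$ are independent and uniform on $[0,1]$. Then (16) applies with $t=1/(q+1)$. If $u_i\ge u_j$, $u_i>0$ and $y=(u_j/u_i)^p$, direct integration gives

$$\frac{\mathbb E\max\{X_i,X_j\}}{\|(u_i,u_j)\|_p}=\frac{1+y/(2p-1)}{q\,(1+y)^{1/p}}\ge\frac{2^{1/q}}{q+1}.$$

The inequality holds because the middle expression decreases on $[0,1]$. Loops correspond to $y=0$. Therefore $\rho\ge(2/(q+1))^{1/q}$.

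For $p=2$ we use Gaussian rounding, in the spirit of Nesterov (1998). Let $v_i=\sum_aa\,b_{i,a}$. Take jointly Gaussian variables with $\mathbb EG_i=\langle v_i,b_0\rangle$ and $\mathbb EG_iG_j=\langle v_i,v_j\rangle$, and put $X_i=|G_i|$.

Every Gaussian variable $Y$ satisfies $\mathbb E|Y|\ge\kappa(\mathbb EY^2)^{1/2}$, where $\kappa=\sqrt{2/\pi}$. To see this, take variance one and mean $z\ge0$. For $z\ge2$, use $\mathbb E|Y|\ge z$. On $[0,2]$, the two sides agree to first order at zero, and their second derivatives satisfy $\kappa e^{-z^2/2}\ge\kappa(1+z^2)^{-3/2}$.

Applying this to $G_i-G_j$ gives

$$\mathbb E\max\{X_i,X_j\}\ge\tfrac12\,\mathbb E_{\mu_e}\big(x_i+x_j+\kappa|x_i-x_j|\big)\ge\tfrac{1+\kappa}2\,\mathbb E_{\mu_e}\max\{x_i,x_j\}.$$

Loops lose nothing, and (16) with $t=1$ completes the proof. ∎

### Proof of Theorem 4

**Algorithm.** We optimize over the distribution of the output, an idea due to Dughmi et al. (2011). Scale the weights so that $\max_id_i=1$, which gives $\mathrm{OPT}\ge1$. For small $\eta>0$, fix a list in (5) with $\sum_k\lambda_kt_k^p=1$ and $\mathbb EZ\ge\Gamma-\eta$. Let $N=\lceil n\sum_k\lambda_k/\eta\rceil$, and let $t$ range over the positive multiples of $1/N$ up to $\max_kt_k$.

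Consider rates $\nu_{i,t}\ge0$ with $\sum_{i,t}\nu_{i,t}t^p\le1$. Independently for all $i$ and $t$, give node $i$ a Poisson number of copies of $t$, with mean $\nu_{i,t}$. Let $X_i$ be the $\alpha$-norm of the copies at $i$, and put $\Psi(\nu)=\mathbb EF(X)$. Then $\mathbb E\|X\|_p^p\le1$.

We first bound $\max\Psi$ from below. Let $u$ solve (1), and give node $i$ the list $(u_it_k,\lambda_k)$. Convexity of $F$ gives

$$\mathbb EF(X)\ge F(\mathbb EX)=\mathbb EZ\cdot\mathrm{OPT}.$$

Rounding the sizes down to the grid loses at most $n\sum_k\lambda_k/N\le\eta$. Hence $\max\Psi\ge(\Gamma-2\eta)\mathrm{OPT}$.

Next, $\Psi$ is concave. For finite $\alpha$, the power $y^{1/\alpha}$ is a positive mixture of the functions $1-e^{-zy}$ with $z>0$, and

$$\mathbb E\,e^{-z\|X_e\|_\alpha^\alpha}=\exp\Big(-\sum_{i\in e}\sum_t\nu_{i,t}\big(1-e^{-zt^\alpha}\big)\Big)$$

is convex in $\nu$. For $\alpha=\infty$, integrate $\Pr(\|X_e\|_\infty>z)=1-\exp(-\sum_{i\in e}\sum_{t>z}\nu_{i,t})$ over $z$.

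The derivative $\partial\Psi/\partial\nu_{i,t}$ is the expected increase in $F$ caused by one extra copy of $t$ at $i$. That increase lies in $[0,t]$ and can be sampled. The feasible set has polynomial dimension and diameter.

After $k$ steps, projected stochastic gradient ascent has expected error $O(D_1D_2/\sqrt k)$, where $D_1$ bounds the diameter and $D_2$ bounds the norms of the sampled gradients (Nemirovski et al. 2009). In polynomial time we therefore obtain a random $X$ with

$$\mathbb EF(X)\ge(\Gamma-3\eta)\mathrm{OPT},\qquad\mathbb E\|X\|_p^p\le1 .$$

Let $\theta$ be the probability that $F(X)>(\Gamma-4\eta)\mathrm{OPT}\,\|X\|_p$. Since $F(X)\le\mathrm{OPT}\,\|X\|_p$ always holds, Hölder's inequality gives $\Gamma-3\eta\le\Gamma-4\eta+\theta^{1/q}$. Thus $\theta\ge\eta^q$, and a constant number of repetitions suffices.

**Hardness.** We adapt the partition construction of Feige (1998), starting from Proposition 3.2 of Barman et al. (2021). That result concerns a regular $h$-uniform hypergraph on a set $V$. For each of its edges $g$, which we call constraints, and each $v\in g$, there is a map $\pi_{g,v}:\Sigma\to\Sigma'$. For fixed $h\ge2$ and $\delta>0$, and a suitable fixed alphabet $\Sigma'$, it is NP-hard to distinguish two cases:

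* Some labeling $V\to\Sigma$ makes all $h$ projected labels agree in every constraint.
* Every labeling makes two projected labels agree in at most a fraction $\delta$ of the constraints.

Use the node set $V\times\Sigma$. Choose a constraint $g$ and a map $z:\Sigma'\to g$ uniformly at random, and form the edge

$$e=\{(v,a):v\in g,\ z(\pi_{g,v}(a))=v\}.$$

Weight the edges by their probabilities, and normalize so that $\|x\|_p^p=|V|$. In the first case every edge contains exactly one node of the labeling, so its indicator has $F=1$.

In the second case, let $c_v=\sum_ax_{v,a}^p$, and let $c_g$ be the mean of $c_v$ over $v\in g$. Then $\mathbb E_z\|x_e\|_p^p=c_g$ and $\mathbb E_gc_g=1$. Write $x=x'+x''$, where $x''$ consists of the entries below $\eta$. Since $\|x''_e\|_\alpha\le\eta^{1-p/\alpha}\|x_e\|_p^{p/\alpha}$, we have $F(x'')\le\eta^{1-p/\alpha}$.

Let the list of $v$ be $\{a:x'_{v,a}>0\}$. Call $g$ *bad* if it contains a vertex with $c_v>1/\eta$, or if the lists of two of its vertices have a common projection. The first event has probability at most $h\eta$. Every vertex with $c_v\le1/\eta$ has a list of size at most $\eta^{-p-1}$. Labeling at random from the lists therefore shows that the fraction of bad constraints is at most

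$$b=h\eta+\delta\eta^{-2p-2}.$$

By Hölder's inequality, these constraints contribute at most $b^{1/q}$ to $F(x')$.

Now fix a constraint $g$ that is not bad. For $k\in\Sigma'$, let $t_k$ be the $\alpha$-norm of the entries $x'_{v,a}$ with $v\in g$ and $\pi_{g,v}(a)=k$. The nonzero ones belong to a single vertex. They therefore enter $e$ together with probability $1/h$, independently over $k$. Also $\sum_kt_k^p\le hc_g$.

A Poisson variable of mean $1/(h-1)$ is nonzero with probability at least $1/h$. So (5) gives $\mathbb E_z\|x'_e\|_\alpha\le\Gamma\,(hc_g/(h-1))^{1/p}$. Altogether,

$$F(x)\le\Gamma\Big(\frac h{h-1}\Big)^{1/p}+\eta^{1-p/\alpha}+b^{1/q}.$$

Choosing $h$, then $\eta$, then $\delta$ makes this smaller than $\Gamma+\varepsilon$.

**The value at $\alpha=\infty$.** Put $\psi(t)=\sum_{t_k>t}\lambda_k$. Scaling as in (2) gives

$$\frac{\Gamma^q}q=\sup_\psi\int_0^\infty\big(1-e^{-\psi(t)}-t^{p-1}\psi(t)\big)\,dt .$$

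The integrand is maximized pointwise by $\psi(t)=(p-1)\max\{\ln(1/t),0\}$, which is a monotone limit of admissible step functions. The resulting integral is $1/q^2$, so $\Gamma=q^{-1/q}$. ∎
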